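# Auditing the Prior Information in Contextual Bandits with Active Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the contextual bandit model of Song and Xu, a learner pays an annotator for each reward it observes, and pays less when it attaches a narrow confidence interval to the query. Nothing in the model checks these intervals. We let the learner lie, let the annotator apply any audit that accepts true reports, and determine how much the learner can be made to pay. Suppose that the mean reward is 1-Lipschitz on a context-arm space of dimension $d$, while the annotator knows only that it is $\Lambda$-Lipschitz. Let $\epsilon\asymp(\ln T/T)^{1/(d+2)}$ be the accuracy attainable in $T$ slots. For a price with exponent $\beta_1\in[1,2]$ in the width and linear in the significance level, the best audit collects $(\Lambda\epsilon)^{-(d+2-\beta_1)}$, up to a logarithmic factor, from a learner that reliably attains this accuracy. Once $\Lambda\ge1/\epsilon$, no audit collects anything. The upper bound is a learner with near-optimal regret that uses its freedom to choose an arm within a cluster to imitate a truthful learner in another environment. The lower bound is an explicit audit that bets against the reports in hindsight.

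## I. INTRODUCTION

A contextual bandit learner sees a context, selects an arm and learns from the reward. When the mean reward is Lipschitz on a context-arm space of dimension $d$, the optimal regret over $T$ slots is $T^{(d+1)/(d+2)}$ up to logarithmic factors [2][3]. Charging a fixed price for each observed reward generally worsens regret rates [4][5]. Song and Xu [1] proposed a price that falls with the width of a confidence interval sent along with the query. Their algorithm CB-AL then keeps the cost-free regret rate, up to a logarithm. For a width exponent $\beta_1\in[1,2]$, the main term in their bound on the total query cost is $\tilde O(T^{1-\beta_1/(d+2)})$ [1, (26)]. Their lower bound comes from the cost-free problem and does not constrain this cost.

In this scheme the party that pays also writes the interval that sets the price. The interval concerns a mean, whereas the annotator sees only a noisy reward. A learner therefore gains by claiming more than it knows. The annotator cannot simply refuse narrow intervals, because a learner may have real prior information. It can, however, test the whole record at the end. We ask how far the total cost, which we call the bill, can be reduced by a learner that must pass such a test.

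The answer depends on the annotator's bound $\Lambda$ on the Lipschitz constant. The best audit collects the cost of learning honestly to accuracy $\Lambda\epsilon$, and all further learning, down to accuracy $\epsilon$, can be had for nothing (Theorem 3). For bounded $\Lambda$, the exponent $1-\beta_1/(d+2)$ cannot be improved by any learner with near-optimal regret, even one that lies (Corollary 1). For $\Lambda\ge1/\epsilon$, the bill can be reduced to zero against every audit, and this threshold is sharp up to a constant.

The upper bound uses a feature of CB-AL: after selecting an arm cluster, it may play any arm in it. Our learner invents a reward function that oscillates within each cluster, and plays an arm at which the invented function equals its posterior mean. The rewards then have exactly the law that the invented function would give them. For the lower bound, we show that an accurate learner must sample so densely that the record reveals the coarse shape of the environment. A gambler who had known this shape from the start could not have profited from true reports, but would have profited from narrow reports by a learner who did not know it.

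The closest earlier work concerns the testing of strategic forecasters. Following the calibration theorem of Foster and Vohra [6], Sandroni [7] showed that a finite-horizon test which accepts the truth for every stochastic process can be passed without any knowledge. Restricting the possible processes can restore testability [8][9][10], and Pomatto [11] characterizes when it does, using likelihood-ratio tests. These forecasters do not choose where observations are taken. Babichenko [12] studies agents that take actions, but asks which of two is better informed. In our problem the environment is one fixed function, so Sandroni's theorem does not apply, and it is the choice of arms that permits manipulation. We borrow Sandroni's minimax step, the use of the intermediate value theorem from defensive forecasting [13], and the posterior sampling identity [14]. Bets against interval forecasts appear in [15], and ours are standard likelihood-ratio bets [16].

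Section II sets up the model. Sections III and IV describe the learner and the audit. Section V proves the bounds, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. System Model

The context space is $[0,1]^{d_X}$ and the arm space is $[0,1]^{d_K}$, where $d_X,d_K\ge1$ and $d=d_X+d_K$. Distances are in the maximum norm, and $k^{(1)}$ is the first coordinate of an arm $k$. For $\Lambda\ge1$, let $\mathcal F_\Lambda$ be the set of $\Lambda$-Lipschitz functions from $[0,1]^d$ to $[0,1]$. The true mean reward $\mu$ belongs to $\mathcal F_1$.

In slot $t=1,\dots,T$, a context $x_t$ arrives, uniformly distributed and independent of the past. The learner, which may randomize, selects an arm $k_t$ and a query decision $q_t\in\{0,1\}$. Write $z_t=(x_t,k_t)$. The reward $r_t$ is Bernoulli with mean $\mu(z_t)$. If $q_t=1$, the learner first sends a report $(a_t,b_t,\delta_t)$, with $[a_t,b_t]\subseteq[0,1]$ and $\delta_t\in[0,1]$, and then observes $r_t$. With $w_t=b_t-a_t$, the price of [1] gives the bill

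$$B=c\sum_{t=1}^T q_t\big(w_t^{\beta_1}+\eta\,\delta_t^{\beta_2}\big),\qquad c,\eta>0,\quad \beta_1,\beta_2\ge1. \tag{1}$$

Let $\Delta_t=\max_k\mu(x_t,k)-\mu(z_t)$. We call $R=\mathbb E\sum_t\Delta_t$ the reward regret. The learning regret of [1] is $R+\mathbb EB$.

### B. Audits and the Enforceable Bill

The record consists of all contexts, arms, query decisions, reports and queried rewards. An audit is a possibly randomized rule that accepts or rejects the record. The learner knows the audit in advance.

A report *misses* if its interval does not contain the mean reward at $z_t$. Let $M$ be the number of misses, and let $D=\sum_tq_t\delta_t$ be the number that the learner has declared. Fix $\alpha\in(0,1/8]$, and write $P_G$ for probability when the mean reward is $G$.

**Definition 1.** An audit is *$\Lambda$-sound* if $P_G(\text{reject and }M\le D)\le\alpha$ for every $G\in\mathcal F_\Lambda$ and every learner. A learner *passes* the audit if $P_\mu(\text{reject})\le1/2$ for every $\mu\in\mathcal F_1$.

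Soundness protects all learners whose reports are true, including those that know $G$ beforehand.

**Definition 2.** A learner is *$(s,p)$-accurate* if there is a distribution $\nu$ on the slots such that $\sum_t\nu_tP_\mu(\Delta_t>s)\le p$ for every $\mu\in\mathcal F_1$.

By Markov's inequality, a learner with $R\le R_T$ throughout $\mathcal F_1$ is $(R_T/(pT),p)$-accurate for every $p>0$.

Put $L=\lceil20\ln T\rceil$ and $T_i=2L\,2^{i(d+2)}$. Let $I$ be the largest integer with $T_0+\dots+T_I\le T/2$, and set

$$\epsilon=2^{-I}=\Theta\big((\ln T/T)^{1/(d+2)}\big).$$

A learner is *reliable* if it is $(8\epsilon,T^{-3})$-accurate. This is the type of guarantee given in [1, Lemma 2], at a higher confidence level. The *enforceable bill* is

$$B^*(\Lambda)=\sup_{\Lambda\text{-sound audits}}\ \ \inf_{\text{reliable learners that pass}}\ \ \sup_{\mu\in\mathcal F_1}\mathbb E_\mu B. \tag{2}$$

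Throughout, $T$ is sufficiently large. Implied constants may depend on $d$, $\alpha$ and the parameters in (1), but not on $\Lambda$ or $T$.

## III. THE ALGORITHM

The algorithm takes as input $\Lambda$ and a prior $\Pi$ on a finite subset of $\mathcal F_1$. Our final learner will be a mixture of copies with different priors.

### A. Useful Notions

**Clusters.** Epoch $i=0,\dots,I$ lasts $T_i$ slots. Its clusters are the products of a dyadic context cube and a closed dyadic arm cube, both of side $2^{-i}$. The single cluster of epoch 0 is active. For an active cluster $C$, let $\hat\mu(C)$ be the average of the first $n_i=4^iL$ rewards from slots in which $C$ is selected, or 0 if there are fewer.

**Honest and Forged Epochs.** If $\Lambda\ge1/\epsilon$, all epochs are forged. Otherwise, let $h_0=2^{-i_0}$ be the largest power of two not exceeding $\epsilon\max\{1,(\Lambda-1)/20\}$. Then $\epsilon\le h_0\le1$ and $h_0=\Theta(\Lambda\epsilon)$. Epochs $0,\dots,i_0$ are honest, and any later ones are forged.

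**Posterior Mean.** Let $m_t(z)$ be the posterior mean of $\mu(z)$ before slot $t$, computed from $\Pi$ and the queried rewards by Bayes' formula. It is continuous in $z$. On histories of zero likelihood, use $\Pi$ as the posterior.

**Invented Environment.** If $\Lambda\ge1/\epsilon$, put

$$G(x,k)=\operatorname{dist}\big(k^{(1)}/\epsilon,\,2\mathbb Z\big). \tag{3}$$

If there are both honest and forged epochs, draw $\mu'$ from the posterior at the end of epoch $i_0$ and put

$$G(x,k)=\operatorname{clip}_{[0,1]}\big(\mu'(x,k)+5h_0\,\sigma(k^{(1)}/\epsilon)\big). \tag{4}$$

Here $\sigma$ is the triangle wave with period 1, range $[-1,1]$, slopes $\pm4$ and $\sigma(0)=0$. The function (3) is $(1/\epsilon)$-Lipschitz, and (4) is $(1+20h_0/\epsilon)$-Lipschitz. In both cases $G\in\mathcal F_\Lambda$.

### B. The Algorithm

**Algorithm 1** (Elimination with forged reports). In each slot of epoch $i$, select the next active cluster, in cyclic order, among those whose context cube contains $x_t$. Query with $\delta_t=0$, using the following arm and interval.

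1. *Honest epoch.* Play the lowest corner of the arm cube. Report $[0,1]$ if $i=0$. Otherwise report $[\hat\mu(C')-4\cdot2^{-i},\,\hat\mu(C')+4\cdot2^{-i}]\cap[0,1]$, where $C'$ is the parent cluster.
2. *Forged epoch.* Follow the edge of the arm cube that leaves its lowest corner in the direction $k^{(1)}$. Play the first arm on it with
$$m_t(x_t,k_t)=G(x_t,k_t), \tag{5}$$
or the corner if there is none. Report $a_t=b_t=G(z_t)$.

At the end of the epoch, keep each active cluster whose estimate is within $4\cdot2^{-i}$ of the best estimate for the same context cube. The children of the kept clusters become active. After epoch $I$, play any arm of a kept cluster for the current context, and make no more queries.

## IV. THE AUDIT

The audit takes as input $\Lambda$, an accuracy $s$ with $\Lambda s$ sufficiently small, and a dimension $\kappa$. We treat two cases together: (a) $\kappa=d$, and (b) $\kappa=d_X$.

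### A. Useful Notions

**Constants and Scales.** Put $\gamma=1/1000$ and $\xi=\alpha\gamma/12$. Fix a positive integer $K$ with

$$2(8y)^de^{-Ky^2/128}\le\xi\quad\text{for all }y\ge1. \tag{6}$$

Choose powers of two $\rho\in(8s,16s]$ and $g\in[8\Lambda\rho,16\Lambda\rho)$, and let $h=16g$.

**Cells, Floors and Fine Cubes.** Let $\|\cdot\|_\kappa$ be the maximum norm of the first $\kappa$ coordinates, with contexts listed first. Dividing these coordinates into intervals of length $h$ partitions $[0,1]^d$ into $J=h^{-\kappa}$ cells $Z_j$, with centers $o_j$. Let $j(t)$ index the cell containing $z_t$. The floor of $Z_j$ is $S_j=\{z:\|z-o_j\|_\kappa\le h/4\}$. The fine cubes are the dyadic $d$-dimensional cubes of side $\rho$ that tile the floors. Shared boundaries are assigned by any fixed rule.

A column is the set of fine cubes with a given context projection. There are at most $\rho^{-d}$ fine cubes, and at most $\rho^{-d_K}$ in a column.

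**Reference Prior.** Draw $\theta\in\{0,1\}^J$ uniformly, and put

$$\mu_\theta(z)=\tfrac12-\sum_j\theta_j\min\big\{g,\,(h/2-\|z-o_j\|_\kappa)_+\big\}.$$

For contexts in the projection of $S_j$, the maximum of $\mu_\theta$ over arms is a constant $\tau_j$. It equals $1/2$ in case (a) and $1/2-g\theta_j$ in case (b).

Let $\pi=\xi(\rho/h)^d$ in case (a) and $\pi=\xi2^{-d_X}$ in case (b). Independently give each fine cube a *spike* with probability $\pi\rho^{d_K}$. A spike in $u\subseteq S_j$ is the function $\tau_j+\rho/4-\|z-z_u^\pm\|$. Here $z_u^\pm$ is the center of $u$ shifted by $\pm\rho/4$ in the coordinate $k^{(1)}$, and the sign is uniform.

Let $\mu$ be the maximum of $\mu_\theta$ and all spikes. Then $\mu\in\mathcal F_1$, and its values lie in $Y=[1/2-g,1/2+g]\subseteq[1/4,3/4]$. A spike exceeds $1/2-g$ only within distance $g+\rho/4<h/8$ of its peak, so it affects only its own cell. The restrictions of $\mu$ to different cells are therefore independent.

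**Readings.** A fine cube has quota $K/\rho^2$, and a floor has quota $K/g^2$. Such a set is *full* once it has received its quota $n$ of queries. It *reads* $i\in\{0,1\}$ if it is full and the average of its first $n$ rewards is within $g/8$ of $1/2-gi$.

**Bets.** For $i\in\{0,1\}$, let $m_t^i\in Y$ be the posterior mean of $\mu(z_t)$ under the reference prior, given $\theta_{j(t)}=i$ and the earlier queried rewards in that cell. Clip $a_t,b_t$ to $Y$ to obtain $a_t',b_t'$. Let $y_t^i$ be the point of $[a_t',b_t']$ nearest to $m_t^i$. Write $f(m,1)=m$ and $f(m,0)=1-m$. For $v\in\{0,1,*\}^J$, define

$$E^v=\prod_{t:\ q_t=1,\ v_{j(t)}\ne*}\frac{f\big(m_t^{v_{j(t)}},r_t\big)}{f\big(y_t^{v_{j(t)}},r_t\big)}. \tag{7}$$

This is the wealth of a gambler who bets against the reports in the belief that $\theta_j=v_j$, and abstains in the starred cells.

### B. The Audit

**Decoding.** The audit first computes $\hat\theta\in\{0,1,*\}^J$.

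- In case (a), $\hat\theta_j=1$ if $S_j$ reads 1. Failing that, $\hat\theta_j=0$ if every fine cube in $S_j$ reads 0.
- In case (b), $\hat\theta_j=i$ if more than three quarters of the fine cubes in $S_j$ read $i$.

All other entries are $*$.

**Verdict.** Put

$$\omega=\begin{cases}\min\big\{1,\ g\big(19\Lambda+\sqrt{\ln(12\rho^{-d}/\alpha)}\big)\big\}&\text{in case (a)},\\ 1&\text{in case (b)},\end{cases}\qquad F=\frac{J}{550\,g\,\omega}. \tag{8}$$

Call $v$ *admissible* if it has at most $\gamma J$ stars and $v_j\in\{\hat\theta_j,*\}$ for all $j$. The audit rejects exactly when $D\le F$ and some admissible $v$ has $E^v\ge e^{J/10}$.

## V. COST ANALYSIS

We use the Azuma–Hoeffding inequality in the following form. Suppose that slots are selected before their rewards are seen. Then the probability that $n$ slots are selected, and that the average of $r_t-\mu(z_t)$ over the first $n$ exceeds $y$ in absolute value, is at most $2e^{-2ny^2}$.

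### A. Upper Bound

**Lemma 1.** *For every $\Pi$ and every $\mu\in\mathcal F_1$, the following hold for Algorithm 1 with probability at least $1-T^{-3}$.*

1. *In every epoch $i$, $|\mu-\hat\mu(C)|\le2\cdot2^{-i}$ on every active cluster $C$.*
2. *No report in an honest epoch misses.*
3. *$\Delta_t\le16\cdot2^{-i}$ in epoch $i$, and $\Delta_t\le8\epsilon$ after epoch $I$.*

*In particular, the algorithm is reliable and has $R=O(\epsilon T)$.*

*Proof.* In epoch $i$, a context cube expects $2\cdot2^{id_K}n_i\ge2L$ arrivals. By the Chernoff bound, it gets fewer than half of these with probability at most $e^{-L/4}$. Otherwise each of its active clusters is selected at least $n_i$ times. The average noise in a cluster exceeds $2^{-i}$ in absolute value with probability at most $2e^{-2L}$, however arms are chosen within it. There are at most $T$ clusters in all, so the total failure probability is at most $T(e^{-L/4}+2e^{-2L})\le T^{-3}$.

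Outside these failures, the Lipschitz condition gives the first claim, which implies the second. Fix a context $x$. By the first claim and induction, a cluster containing $x$ and an optimal arm for $x$ is kept in every epoch. Every arm kept for $x$ after epoch $i$ is then within $(2+4+2)2^{-i}$ of optimal. This proves the third claim, and reliability follows with $\nu$ concentrated on slot $T$. Finally, $R\le16\sum_i2^{-i}T_i+8\epsilon T+1=O(\epsilon T)$. $\square$

**Lemma 2.** *If $\mu$ is drawn from $\Pi$, every $\Lambda$-sound audit rejects Algorithm 1 with probability at most $\alpha+3T^{-2}$.*

*Proof.* If no epoch is forged, this follows from Lemma 1 and soundness. Otherwise, let $A$ be the event that (5) has a solution in every forged slot.

We first bound the probability of $A^c$. Every edge searched contains an interval of values of $k^{(1)}$ between consecutive multiples of $\epsilon$. The function (3) takes both values 0 and 1 there, so in that case $A$ always holds, by the intermediate value theorem.

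For (4), say that a function *fits* if it is within $2h_0$ of $\hat\mu(C)$ on every cluster $C$ active in epoch $i_0$. Let $H$ be the record of the honest epochs. Since $\mu'$ is a posterior draw, $(H,\mu')$ has the law of $(H,\mu)$. By Lemma 1, each of $\mu,\mu'$ fails to fit with probability at most $T^{-3}$.

After epoch $i_0$, the posterior probability that $\mu$ does not fit is a nonnegative martingale. By Doob's inequality, it ever exceeds $1/T$ with probability at most $T^{-2}$. If it never does, then $|m_t-\hat\mu(C)|\le2h_0+1/T\le3h_0$ on each such $C$. If $\mu'$ also fits, then $|m_t-\mu'|\le5h_0$ on every cluster selected later. Hence $G\ge m_t$ where $\sigma=1$, and $G\le m_t$ where $\sigma=-1$, so (5) has a solution. Thus $P(A^c)\le T^{-2}+T^{-3}$.

Now consider a second experiment, in which the environment really is $G$. For (4), we draw $\mu'$ from $\Pi$ at the outset and give it to the learner, which uses it in place of the posterior draw. All other rules are unchanged.

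Arms played in honest epochs have $k^{(1)}\in\epsilon\mathbb Z$, where $G=\mu'$. So $(H,\mu')$ has the same law in both experiments. In a forged slot, the reward given the learner's information is Bernoulli with mean $m_t(z_t)$ in the first experiment and $G(z_t)$ in the second. These agree when (5) holds. The event $A\cap\{\text{reject}\}$ therefore has the same probability in both.

In the second experiment, forged reports never miss, and an honest report misses with probability at most $T^{-3}$. Soundness, applied for each value of $G$, bounds the rejection probability there by $\alpha+T^{-3}$. Adding $P(A^c)$ proves the lemma. $\square$

**Theorem 1.** *For every $\Lambda$-sound audit there is a reliable learner which, for every $\mu\in\mathcal F_1$, has $R=O(\epsilon T)$ and is rejected with probability at most $\alpha+2/T$. If $\Lambda\ge1/\epsilon$, its bill is zero. If $\Lambda<1/\epsilon$ and $\beta_1<d+2$, its bill is always*

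$$O\big((\Lambda\epsilon)^{-(d+2-\beta_1)}\ln T\big).$$

*Proof.* Let $\mathcal M\subset\mathcal F_1$ be a finite $T^{-2}$-net in the uniform norm. Each prior on $\mathcal M$ gives a copy of Algorithm 1, and hence a vector of rejection probabilities in $\mathbb R^{\mathcal M}$.

The convex hull of these vectors meets the open set where all coordinates are below $\alpha+4T^{-2}$. Otherwise, a separating hyperplane would give a prior under which every copy is rejected with probability at least $\alpha+4T^{-2}$, contrary to Lemma 2. So some finite mixture of copies is rejected with probability below $\alpha+4T^{-2}$ at every point of $\mathcal M$.

Changing $\mu$ by at most $T^{-2}$ changes the law of the record by at most $1/T$ in total variation. This gives the rejection bound on all of $\mathcal F_1$. Lemma 1 applies to each copy, and so to the mixture. Only honest epochs cost anything, and they cost at most

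$$c\sum_{i\le i_0}T_i(8\cdot2^{-i})^{\beta_1}=O\big(h_0^{-(d+2-\beta_1)}\ln T\big).\qquad\square$$

**Example.** Consider only those $\mu\in\mathcal F_1$ that do not depend on $k^{(1)}$. Take $G(x,k)=k^{(1)}$, forge every epoch, and overwrite the first coordinate of each arm by its posterior mean reward. This leaves the reward law unchanged and ensures (5). The proofs above then give a zero bill on this class, even for $\Lambda=1$. One arm coordinate that the learner knows to be irrelevant is enough to defeat every sound audit.

### B. Lower Bound

Write $\mathbf P$ for probability under the reference prior, and $\mathbf P_\theta$ for this law given $\theta$. We need three more notions.

- **Noisy set.** A floor or fine cube is noisy if it is full and the average noise over its quota exceeds $g/16$ in absolute value. By (6), this has probability at most $\xi$ in any environment. In case (a), a cell has $(8g/\rho)^d$ fine cubes, and (6) also bounds by $\xi$ the probability that any of them is noisy.
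- **Witness.** In case (b), and in case (a) when $\theta_j=0$, each fine cube of $S_j$ is its own witness. In case (a) with $\theta_j=1$, one fixed fine cube touching $o_j$ has witness $S_j$, and the other fine cubes of the cell have none. Adding a spike to a cube with a witness changes $\mu$ only on the witness. The change is at most $2\sqrt{K/n}$, where $n$ is the quota of the witness.
- **Tame cell.** For an environment $G$, the cell $Z_j$ is tame if $|G(z)-y|\le\omega$ for all $z\in Z_j$ and $y\in Y$.

**Lemma 3.** *Let a learner be run under two laws $P,P'$, in which queried rewards have conditional means $y_t,y_t'\in[1/4,3/4]$. If $\sum_tq_t(y_t-y_t')^2\le W$ on an event $A$, then $P(A)^2\le e^{6W}P'(A)$.*

*Proof.* Under $P'$, the factor that a queried slot contributes to $dP/dP'$ has conditional second moment

$$1+\frac{(y_t-y_t')^2}{y_t'(1-y_t')}\le e^{6(y_t-y_t')^2}.$$

So $(dP/dP')^2\exp\big(-6\sum_tq_t(y_t-y_t')^2\big)$ has $P'$-mean at most 1. Apply the Cauchy–Schwarz inequality to $P(A)=\mathbb E_{P'}[1_A\,dP/dP']$. $\square$

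**Lemma 4.** *Put $C_1=4^{-d_X-1}e^{-24K}$. If the learner is $(s,p)$-accurate with $p\le C_1\pi^3$, then under $\mathbf P$ the expected number of witnesses that never become full is at most $2\pi\rho^{-d}$.*

*Proof.* Choose a slot $t$ with $\mathbf P(\Delta_t>s)\le p$. For a fine cube $u\subseteq S_j$, let $O_u$ be the event that $u$ has a witness and no other cube in its column has a spike. Let $A_u$ be the event that this witness is not full before slot $t$.

Condition on $\theta$ and the spikes outside $u$, and suppose that $O_u$ holds. Let $P_0,P_+,P_-$ be the laws when $u$ has no spike, a spike at $z_u^+$, or a spike at $z_u^-$. Let $X_u$ be the set of contexts within $\rho/8$ of the context coordinates of the center of $u$. Condition also on $x_t=x\in X_u$, which does not affect $P_0(A_u)$. Define

$$A_u^\pm=A_u\cap\{\|z_t-z_u^\pm\|\ge\rho/4\}.$$

Under $P_\pm$, the best arm for $x$ has mean at least $\tau_j+\rho/8$. On $A_u^\pm$, the played arm has mean at most $\tau_j$, because no spike from another column exceeds $\tau_j$ at this context. Hence $\Delta_t\ge\rho/8>s$ there.

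The two peaks are $\rho/2$ apart, so $A_u^+\cup A_u^-=A_u$. Apply Lemma 3 with $W=4K$, stopping the process once $k_t$ is chosen. It gives

$$P_+(A_u^+)+P_-(A_u^-)\ge\tfrac12e^{-24K}P_0(A_u)^2.$$

The events $O_u\cap\{u\text{ has a spike}\}\cap\{x_t\in X_u\}$ are disjoint for different $u$. Each sign of spike has probability $\pi\rho^{d_K}/2$, and $X_u$ has volume $(\rho/4)^{d_X}$. Put $\chi_u=\mathbb E[1_{O_u}P_0(A_u)]$. By the Jensen and Cauchy–Schwarz inequalities,

$$p\ge C_1\pi\rho^d\sum_u\chi_u^2\ge C_1\pi\Big(\rho^d\sum_u\chi_u\Big)^2.$$

Thus $\sum_u\chi_u\le\pi\rho^{-d}$. A column contains a spike with probability at most $\pi$. So $u$ has a witness that never becomes full with probability at most $\chi_u+\pi$. Summing over $u$ proves the lemma. $\square$

**Lemma 5.** *(i) For a learner as in Lemma 4, $\mathbf P(\#\{j:\hat\theta_j\ne\theta_j\}>\gamma J)\le\alpha$.*

*(ii) For every $G\in\mathcal F_\Lambda$ there is $\theta^G\in\{0,1\}^J$ with the following property. For every learner, with $P_G$-probability at least $1-2\alpha/3$, at most $\gamma J$ cells have $\hat\theta_j=1-\theta_j^G$, and every cell with $\hat\theta_j\ne*$ is tame.*

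*Proof.* (i) On a fine cube that is its own witness, $\mu$ is within $\rho/4\le g/32$ of $1/2-g\theta_j$. If the cube is full and not noisy, it therefore reads $\theta_j$.

In case (a), a cell is decoded correctly if it has no spike, all its witnesses are full, and neither its floor nor any of its fine cubes is noisy. Since $\pi\rho^{-d}=\xi J$, the expected number of errors is at most $(1+2+2)\xi J$.

In case (b), each cell has $N=2^{-d_X}\rho^{-d}/J$ fine cubes. The expected number of fine cubes that are noisy or never full is at most $3\xi NJ$. An error needs at least $N/4$ of them in its cell, so the expected number of errors is at most $12\xi J$.

In both cases Markov's inequality gives the claim, since $12\xi=\alpha\gamma$.

(ii) The function $G$ varies by at most $\Lambda\rho\le g/8$ on a fine cube.

In case (a), set $\theta_j^G=0$ if $G\ge1/2-g/2$ throughout $S_j$. Then $\hat\theta_j=1$ requires $S_j$ to be noisy. Otherwise set $\theta_j^G=1$. Some fixed fine cube then has $G\le1/2-3g/8$ throughout, and $\hat\theta_j=0$ requires that cube to be noisy.

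In case (b), label a fine cube 0 if $G\ge1/2-g/2$ at its center, and 1 otherwise. It can read the opposite of its label only if it is noisy. Let $\theta_j^G$ be a label carried by at least half of the fine cubes in $S_j$. Then $\hat\theta_j=1-\theta_j^G$ requires more than a quarter of them to be noisy.

In both cases $P_G(\hat\theta_j=1-\theta_j^G)\le4\xi$. There are thus more than $\gamma J$ such cells with probability at most $\alpha/3$.

If $\omega=1$, every cell is tame. Otherwise we are in case (a). There are at most $2\rho^{-d}$ floors and fine cubes, each with quota at least $g^{-2}$. With probability at least $1-\alpha/3$, every full one has average noise at most $g\sqrt{\ln(12\rho^{-d}/\alpha)}$ in absolute value. A cell with $\hat\theta_j\ne*$ contains a set whose average reward is within $9g/8$ of $1/2$. Since $G$ varies by at most $16\Lambda g$ on the cell, (8) shows that the cell is tame. $\square$

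**Lemma 6.** *If $e^{-3J/50}\le\alpha/3$, then $P_G(\text{reject and }M\le F)\le\alpha$ for every $G\in\mathcal F_\Lambda$ and every learner. In particular, the audit is $\Lambda$-sound.*

*Proof.* Fix $v$ whose unstarred cells are all tame. Under $P_G$, a factor of (7) with parameters $m,y$ has conditional mean

$$1+\frac{(m-y)(G(z_t)-y)}{y(1-y)}. \tag{9}$$

Suppose that the report does not miss. If $m>y$, then $y=b_t'<1/2+g$, so $y\ge b_t\ge G(z_t)$. Symmetrically, $m<y$ implies $y\le G(z_t)$. So (9) is at most 1. If the report misses, (9) is at most $1+\frac{16}{3}\cdot2g\omega\le e^{11g\omega}$.

It follows that $E^ve^{-11g\omega M}$ has mean at most 1. Since $11g\omega F=J/50$,

$$P_G\big(E^v\ge e^{J/10},\ M\le F\big)\le e^{J/50-J/10}.$$

On the event of Lemma 5(ii), every admissible $v$ has only tame unstarred cells and differs from $\theta^G$ in at most $2\gamma J$ places. The vectors with these two properties form a nonrandom set, of size at most

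$$\sum_{i\le2\gamma J}\binom Ji2^i\le(e/\gamma)^{2\gamma J}\le e^{J/50}. \tag{10}$$

A union bound gives $P_G(\text{reject and }M\le F)\le2\alpha/3+e^{-3J/50}\le\alpha$. Rejection requires $D\le F$, so soundness follows. $\square$

**Lemma 7.** *Let $\mathcal E$ be the event that the audit accepts, $D\le F$, and $\sum_tq_t(b_t'-a_t')^2\le J/50$. For a learner as in Lemma 4, $\mathbf P(\mathcal E)\le\alpha+e^{-J/10}$.*

*Proof.* For a set $U$ of at most $\gamma J$ cells, let $A_{\theta,U}$ be the event that $\mathcal E$ holds and $\hat\theta$ differs from $\theta$ exactly on $U$. Let $v$ be $\theta$ with stars on $U$. On $A_{\theta,U}$ this vector is admissible, so $E^v<e^{J/10}$.

Both the reference prior and the likelihood factor over cells. Under $\mathbf P_\theta$, a queried reward therefore has conditional mean $m_t^{\theta_{j(t)}}$. Define two other laws by changing this mean in the cells outside $U$: to $y_t^{\theta_{j(t)}}$ under $P'$, and to $a_t'$ under $Q$. Then $d\mathbf P_\theta/dP'=E^v$, and Lemma 3 gives

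$$\mathbf P_\theta(A_{\theta,U})\le e^{J/10}P'(A_{\theta,U})\le e^{J/10+3J/50}\,Q(A_{\theta,U})^{1/2}.$$

Fix $U$ and the entries of $\theta$ on $U$. The law $Q$ does not depend on the remaining entries. As they vary, the $2^{J-|U|}$ events $A_{\theta,U}$ are disjoint, since each determines $\hat\theta$ outside $U$. By concavity, the average of $Q(A_{\theta,U})^{1/2}$ over them is at most $2^{-(J-|U|)/2}$.

Average over $\theta$, sum over $U$ using (10), and apply Lemma 5(i). This gives

$$\mathbf P(\mathcal E)\le\alpha+e^{J/10+3J/50+J/50}\,2^{-J/2}\le\alpha+e^{-J/10}.\qquad\square$$

**Theorem 2.** *There is $\zeta>0$, depending only on $d$ and $\alpha$, with the following property. Suppose that $\lambda=\Lambda s\le\zeta$, and let either*

*(a) $\kappa=d$ and $p=\zeta\Lambda^{-3d}$, or (b) $\kappa=d_X$ and $p=\zeta$.*

*Then the audit of Section IV is $\Lambda$-sound. For every $(s,p)$-accurate learner that passes it, there is $\mu\in\mathcal F_1$ under which, with probability at least $1/4$,*

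$$\sum_tq_t\min\{w_t,\lambda\}^2\ge\zeta\lambda^{-\kappa}\qquad\text{or}\qquad D>F. \tag{11}$$

*Here $F\ge\zeta\lambda^{-\kappa-1}$. In case (a), also $F\ge\zeta\lambda^{-d-2}/\big(\Lambda+\sqrt{\ln(1/s)}\big)$.*

*Proof.* We have $64\lambda<g<256\lambda$, $J=(16g)^{-\kappa}$ and $h/\rho<256\Lambda$. For small enough $\zeta$, the hypotheses of Lemmas 4 and 6 hold, $e^{-J/10}\le1/8$, and (8) gives the bounds on $F$.

By Lemma 7, some $\mu$ in the support of the reference prior has $P_\mu(\mathcal E)\le1/4$. Under this $\mu$, the audit accepts with probability at least $1/2$. So with probability at least $1/4$, either $D>F$ or $\sum_tq_t(b_t'-a_t')^2>J/50$. Since $b_t'-a_t'\le\min\{w_t,2g\}\le512\min\{w_t,\lambda\}$, this implies (11) for small enough $\zeta$. $\square$

### C. The Enforceable Bill

**Theorem 3.** *Let $1\le\beta_1\le2$ and $\beta_2=1$. For $1\le\Lambda\le\zeta/(8\epsilon)$,*

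$$\Omega\big((\Lambda\epsilon)^{-(d+2-\beta_1)}\big)\le B^*(\Lambda)\le O\big((\Lambda\epsilon)^{-(d+2-\beta_1)}\ln T\big).$$

*For $\Lambda\ge1/\epsilon$, $B^*(\Lambda)=0$. The upper bounds are attained with reward regret $O(\epsilon T)$.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bound, apply Theorem 2(a) with $s=8\epsilon$. A reliable learner qualifies, because $\Lambda^{3d}\le\epsilon^{-3d}=o(T^3)$.

Since $w^{\beta_1}\ge\lambda^{\beta_1-2}\min\{w,\lambda\}^2$, the first alternative in (11) costs $\Omega(\lambda^{-(\kappa+2-\beta_1)})$. The second costs $\Omega(\lambda^{-\kappa-1})$, which is of at least the same order because $\beta_1\ge1$. Here $\kappa=d$. $\square$

The experiments in [1] have $d=4$. With $\beta_1=\beta_2=1$ and logarithms ignored, the enforceable bill in that dimension is $T^{5/6}$ for $\Lambda=1$, $T^{5/12}$ for $\Lambda=T^{1/12}$, and zero for $\Lambda=T^{1/6}$.

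At both ends of the range of $\Lambda$, reliability can be replaced by a bound on expected regret.

**Corollary 1.** *Fix a target $R_T=\tilde\Theta(T^{(d+1)/(d+2)})$, and consider learners with $R\le R_T$ throughout $\mathcal F_1$. Let $\beta_1,\beta_2\ge1$ be arbitrary.*

*(i) For fixed $\Lambda$, some $\Lambda$-sound audit forces every such learner that passes to have worst-case expected bill $\tilde\Omega(T^{1-\beta_1/(d+2)})$, with constants depending on $\Lambda$.*

*(ii) For $\Lambda\le\zeta^2T/R_T$, some $\Lambda$-sound audit forces this bill to be positive. If $\beta_1\le2$ and $\beta_2=1$, it is $\Omega\big((\Lambda R_T/T)^{-(d_X+2-\beta_1)}\big)$.*

*Proof.* (i) Apply Theorem 2(a) with $s=R_T/(pT)$, so that $\lambda=\tilde\Theta(T^{-1/(d+2)})$. For $\beta_1\le2$, the first alternative in (11) gives the bound as in Theorem 3. For $\beta_1>2$, it gives $\sum_tq_tw_t^{\beta_1}\ge T(\zeta\lambda^{-d}/T)^{\beta_1/2}$ by Jensen's inequality, which has the required order. In the second alternative $F=\tilde\Omega(T)$, so $\sum_tq_t\delta_t^{\beta_2}\ge T(F/T)^{\beta_2}=\tilde\Omega(T)$.

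(ii) Apply Theorem 2(b) with $s=R_T/(\zeta T)$. Either alternative has positive cost, and the calculation in Theorem 3 applies with $\kappa=d_X$. $\square$

Take $R_T$ to be a sufficiently large constant times $\epsilon T$. Then Theorem 1 matches part (i) up to logarithms for every $\beta_1<d+2$. Together with part (ii), it places the threshold for a zero bill at $\Lambda=\Theta(1/\epsilon)$ for every price of the form (1).

## VI. CONCLUSIONS

The price for prior information in [1] can be enforced only as far as the annotator knows the smoothness of the reward. An annotator who knows the Lipschitz constant up to a constant factor can collect the honest bill, up to logarithms, from any learner with near-optimal regret. A looser bound reduces the enforceable bill polynomially, and a bound of $1/\epsilon$ reduces it to zero.

Three questions remain open. For intermediate $\Lambda$ and learners constrained only in expected regret, our exponents $d_X+2-\beta_1$ and $d+2-\beta_1$ do not match. For intermediate $\Lambda$, we have not determined the bill when $\beta_1>2$ or $\beta_2>1$. Finally, the learner in Theorem 1 comes from a separation argument over an exponentially large net, and we do not know whether an efficient one exists.
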